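# On the stability of fluid limits in two-state mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean field game can have many equilibria even though the game with finitely many players has only one Markov perfect equilibrium. Hajek and Livesay conjectured that the equilibria arising as large population limits are the stable fixed points of the best response map. This paper treats their two-state model with quadratic switching cost, for a positive background jump rate, an initial distribution charging both states, arbitrary Lipschitz costs, and any finite horizon. Under every subsequential limit, almost every trajectory is shown to be an equilibrium that can be approximated from above and below by equilibria not crossing it. For costs of follow the crowd type, this property is equivalent to Lyapunov stability under the best response map, so unstable equilibria are never selected. For general costs, it implies that the trajectory changes direction at most once, and that it is a strict local minimizer of the potential if it is an isolated equilibrium. Under a differentiability condition, it also implies that the linearized best response map has no eigenvalue greater than one.

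For the symmetric follow the crowd game started evenly split, the conjecture holds in both directions. When that game has several equilibria, there are nearby initial conditions with stable equilibria that are not limits. With three states, a linearly unstable equilibrium can be the limit.

## I. Introduction and related work

Mean field games (MFGs) were proposed by Huang, Caines, and Malhamé [18] and by Lasry and Lions [20] as limits of games with many players. For finite state models, Gomes, Mohr, and Souza [16] show that the finite game has a unique symmetric Markov perfect equilibrium, and prove convergence over short horizons. Convergence over any horizon holds if the master equation has a smooth solution [3], [5], [9], but then the MFG equilibrium is unique. Without uniqueness, Lacker [19] shows for diffusion models that limits of closed loop equilibria are weak MFG solutions. Every ordinary equilibrium is a weak solution, so that result does not rule any of them out.

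Hajek and Livesay [17] ask which equilibria are limits, in a two-state model with background jump rate $\eta$. They show that deterministic limits are MFG equilibria if $\eta>0$, and they find a game whose number of equilibria grows without bound with the horizon. Their Conjecture 1, based on numerical evidence, is that the limits are the stable fixed points of the best response map.

The papers [6] and [4] identify the limit in two specific games, the second being the game of [17]. Both have symmetric linear costs and $\eta=0$. The proofs use the fact that a player in the majority never switches, so the population cannot cross the shock of the master equation. That fact is lost when $\eta>0$, and for general costs the shocks are not at known locations. The paper [21] is close in spirit to this one. It uses transversality conditions to separate limits from non-limits in an optimal stopping game, where the non-limits can still appear in random mixtures.

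A related conjecture is that potential games select minimizers of the potential. Results of this kind are known for vanishing common noise [7], and for open loop equilibria of linear quadratic games [8], [13]. Daudin, Jackson, and Seeger [12] prove it for open loop equilibria of submodular games with generic initial conditions, and remark that the closed loop case appears to need other ideas. In a closed loop game, one player can change the behavior of all the others by moving the population across a shock.

## II. Problem formulation

The model is that of [17]. Each of $M=N+1$ players has a state in $\{0,1\}$. A player using control $\alpha\ge0$ switches state at rate $\alpha+\eta$. In state $i$ the player pays $f(i,\theta)+\alpha^2/2$ per unit time, and pays $\psi(i,\theta)$ at time $T$, where $\theta$ is the fraction of the other players in state 0. Throughout, $\eta>0$, and $f$ and $\psi$ are Lipschitz in $\theta$. Let
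$$F=f(1,\cdot)-f(0,\cdot),\qquad G=\psi(1,\cdot)-\psi(0,\cdot).$$
The costs are of *follow the crowd type* if $F$ and $G$ are nondecreasing. We write $y_\pm=\max(\pm y,0)$.

*a) The Hamilton Jacobi Bellman equation for $N+1$ players:* In the Markov perfect equilibrium, a player in state $i$ who sees $n$ others in state 0 uses the control $\alpha(i,n,t)=(u(i,n,t)-u(1-i,n,t))_+$. Here $u(i,n,T)=\psi(i,n/N)$ and
$$\begin{aligned}-\dot u(i,n,t)={}&f(i,n/N)-\tfrac12\alpha(i,n,t)^2+\eta\,[u(1-i,n,t)-u(i,n,t)]\\&+(N-n)[\alpha(1,n+1-i,t)+\eta]\,[u(i,n+1,t)-u(i,n,t)]\\&+n[\alpha(0,n-i,t)+\eta]\,[u(i,n-1,t)-u(i,n,t)].\end{aligned}\tag{1}$$
The zero control is available, so $|u|\le\|\psi\|_\infty+(T-t)\|f\|_\infty$. The fraction $X_t=X^N_t$ of all players in state 0 is a birth and death chain. From $k/M$ it jumps up and down by $1/M$ at the respective rates
$$(M-k)[\alpha(1,k,t)+\eta],\qquad k[\alpha(0,k-1,t)+\eta].\tag{2}$$

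*b) Mean field equilibria, map, and potential:* Define
$$b(\theta,y)=(1-\theta)(y_++\eta)-\theta(y_-+\eta),\qquad g(\theta,y)=F(\theta)-\tfrac12y|y|-2\eta y.$$
With $y$ the cost-to-go in state 1 minus that in state 0, the MFG equations are
$$\dot\theta=b(\theta,y),\qquad-\dot y=g(\theta,y),\qquad y_T=G(\theta_T).\tag{3}$$
An *equilibrium* is a solution on $[0,T]$ with $\theta$ in $(0,1)$, with any initial value. It is determined by its terminal value $a=\theta_T$ and is denoted $(\theta^a,y^a)$. It exists for an open set of $a$ and is Lipschitz in $a$.

An equilibrium is *isolated* if it is isolated among the equilibria with the same initial value. By the area formula for $a\mapsto\theta^a_0$, almost every initial value has only finitely many equilibria.

Fix an initial value $\bar\theta\in(0,1)$. The best response map $\mathcal T$ acts on $C([0,T],[0,1])$ with the supremum norm. Given $\theta$, solve the last two equations of (3) for $y$. Then $\tilde\theta=\mathcal T(\theta)$ solves $\dot{\tilde\theta}=b(\tilde\theta,y)$ with $\tilde\theta_0=\bar\theta$. The fixed points are the equilibria starting at $\bar\theta$. *Stable* means Lyapunov stable under iteration of $\mathcal T$.

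Let $\Phi'=F$ and $\Psi'=G$. The *potential* of an absolutely continuous path in $[0,1]$ starting at $\bar\theta$ is
$$J(\theta)=\int_0^T[\Lambda(\theta,\dot\theta)-\Phi(\theta)]\,dt-\Psi(\theta_T),\qquad\Lambda(\theta,\dot\theta)=\frac{w_+^2}{2(1-\theta)}+\frac{w_-^2}{2\theta},$$
where $w=\dot\theta-\eta(1-2\theta)$ and $0/0=0$.

*c) Fluid limits:* The chain $X^N$ is a uniformly Lipschitz process plus a martingale of variance $O(1/N)$. Its laws on $D[0,T]$ are therefore tight, and their limits are carried by Lipschitz paths.

**Definition 1.** A *fluid limit law* from $\bar\theta$ is a subsequential limit of the laws of $X^N$, for possibly random initial states with $X^N_0\to\bar\theta$ in probability. As in [17], a path is a *fluid limit Markov perfect (FLMP) trajectory* if, for some choice of initial states, the whole sequence $X^N$ converges to it in probability.

**Definition 2.** An equilibrium $\theta^{a_0}$ is *enclosed* if there are $a^-<a_0<a^+$, arbitrarily close to $a_0$, such that $\theta^{a^-}\le\theta^{a_0}\le\theta^{a^+}$ on $[0,T]$. The equilibria $\theta^{a^\pm}$ may have other initial values.

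**Theorem 1.** *Suppose $\eta>0$ and $\bar\theta\in(0,1)$. Under any fluid limit law from $\bar\theta$, almost every path is an enclosed equilibrium. In particular, every FLMP trajectory from $\bar\theta$ is enclosed.*

See Appendix A for the proof. The next theorem, proved in Section III, translates enclosure into stability.

**Theorem 2.** *Let $(\gamma,y)$ be an equilibrium starting at $\bar\theta\in(0,1)$.*

*(a) If the costs are of follow the crowd type, then $\gamma$ is enclosed if and only if it is a stable fixed point of $\mathcal T$. For such costs, an enclosed and isolated equilibrium is asymptotically stable.*

*(b) If $\gamma$ is enclosed and isolated, it is a strict local minimizer of $J$ in the supremum norm.*

*(c) Suppose $\gamma$ is enclosed, $F$ and $G$ are $C^1$, and $\{t:y_t=0,\ \gamma_t\ne1/2\}$ has measure zero. Then $\partial_a\theta^a_t>0$ at $a=\gamma_T$ for $0<t\le T$. Moreover, all eigenvalues of the Gateaux derivative $d\mathcal T(\gamma)$ are real and at most one.*

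*(d) If $\gamma$ is enclosed and not constant, then $\dot\gamma$ has at most one zero in $(0,T)$.*

Part (a) needs a restriction on the costs. For example, if $F=0$, $G=-K(\theta-1/2)$, and $\bar\theta=1/2$, with $K>0$, the constant path is the only equilibrium and hence is the limit. However, $d\mathcal T$ has the eigenvalue $-K(1-e^{-4\eta T})/(8\eta)$, which is below $-1$ for large $K$. Damping the iteration removes this kind of instability. Part (c) excludes the kind that damping cannot remove.

*d) Contributions of the paper:* Theorems 1 and 2(a) prove the implication "limit implies stable" in the conjecture of [17], for all costs of follow the crowd type, $\eta>0$, and $\bar\theta\in(0,1)$. They cover random limits as well. Parts (b) to (d) need no symmetry or monotonicity. Part (b) gives a local form of potential minimization for closed loop equilibria, and part (d) rules out oscillating equilibria. The theorems do not say which enclosed equilibrium is selected when there are several.

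Section IV shows that the converse implication holds in the main example of [17] but fails in general. Appendix B shows that the restriction to two states matters.

The proof of Theorem 1 has three steps. First, the influence of one player is shown to be small in mean square, in the spirit of bounds on pivotal players in static models [1]. Second, a coupling gives a one-sided Lipschitz bound of Oleinik type [22] for the finite game. Its limit is studied using half-relaxed limits [2] and generalized characteristics [10]. The third and main step works at the scale of single jumps. It shows that the influence of individual players is too weak to hold the population on a shock against the background noise.

## III. Stability of enclosed equilibria

This section proves Theorem 2. Write $\gamma=\theta^{a_0}$. When two distinct equilibria meet, their values of $y$ differ, and so do their velocities. Hence, if $\gamma^-\le\gamma\le\gamma^+$ are distinct equilibria, there is $c>0$ such that
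$$\gamma^-_t+ct\le\gamma_t\le\gamma^+_t-ct,\qquad0\le t\le T.\tag{4}$$
If $\gamma$ is not enclosed, then after exchanging the two states if necessary, there is $r>0$ such that
$$\text{for all }a\in(a_0,a_0+r],\ \ \theta^a\text{ exists and }\theta^a_t<\gamma_t\text{ for some }t.\tag{5}$$

### A. Orbits of $\mathcal T$

We use monotone iteration, as in [11], [14]. If $F$ and $G$ are nondecreasing, scalar comparison shows that $\mathcal T(\theta)$ is nondecreasing in both $\theta$ and $\bar\theta$. The range of $\mathcal T$ is precompact, and $|\mathcal T(\theta)_t-\mathcal T(\theta')_t|\le Ct\|\theta-\theta'\|$.

Suppose $\gamma$ is enclosed, and take $\gamma^\pm$ as in (4), as close to $\gamma$ as desired. Since $\gamma^-_0\le\bar\theta\le\gamma^+_0$, we have $\mathcal T\gamma^-\ge\gamma^-$ and $\mathcal T\gamma^+\le\gamma^+$. The order interval $[\gamma^-,\gamma^+]$ is thus invariant. By (4), it contains the image of a neighborhood of $\gamma$, which proves stability. The sequences $\mathcal T^n\gamma^\pm$ converge monotonically to fixed points in the interval. If $\gamma$ is isolated and the interval is small, both limits are $\gamma$, so all orbits in the interval converge to $\gamma$.

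Conversely, suppose (5) holds. For $a\in(a_0,a_0+r]$, let $s$ be the last time $\theta^a$ meets $\gamma$. Let $\theta$ equal $\gamma$ on $[0,s]$ and $\theta^a$ on $[s,T]$. Since $\theta\ge\gamma$, we have $\mathcal T\theta\ge\gamma$. On $[s,T]$ the response to $\theta$ is $y^a$, so $\mathcal T\theta\ge\theta^a$ there. Therefore $\mathcal T\theta\ge\theta$, and the iterates increase to an equilibrium above $\gamma$ with terminal value at least $a$. By (5), that value exceeds $a_0+r$. Since $\theta\to\gamma$ as $a\downarrow a_0$, $\gamma$ is not stable. This proves (a).

### B. Local minimality of the potential

Choose $\gamma^\pm$ so that $\gamma$ is the only equilibrium in $[\gamma^-,\gamma^+]$ starting at $\bar\theta$. Then $\gamma^-<\gamma<\gamma^+$ on all of $[0,T]$. Let $\pi_t$ be the projection onto $[\gamma^-_t,\gamma^+_t]$. Replace $F$ and $G$ by $F\circ\pi_t$ and $G\circ\pi_T$, and choose their primitives so that the new potential $\hat J$ equals $J$ on $[\gamma^-,\gamma^+]$.

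The function $\Lambda$ is convex, lower semicontinuous, and at least $w^2/2$, so $\hat J$ has a minimizer $\theta$. Comparing $\theta$ with its convex combinations with other paths shows that $\theta$ also minimizes
$$\chi\mapsto\int_0^T[\Lambda(\chi,\dot\chi)-F(\pi_t\theta_t)\chi_t]\,dt-G(\pi_T\theta_T)\chi_T.$$
Let $\hat y$ be the response to $\theta$ in the modified game. After integration by parts, this functional is a constant plus the integral of
$$\Lambda(\chi,\dot\chi)-\hat yw+\tfrac12(1-\chi)\hat y_+^2+\tfrac12\chi\hat y_-^2,\qquad w=\dot\chi-\eta(1-2\chi).$$
This integrand is nonnegative and vanishes exactly when $\dot\chi=b(\chi,\hat y)$. Hence $\dot\theta=b(\theta,\hat y)$.

Suppose $\theta>\gamma^+$ on a maximal interval with endpoints $s<s'$, so that $\theta_s=\gamma^+_s$. On $[s,s']$, $\hat y$ solves the same scalar equation as the function $y^+$ associated with $\gamma^+$. Either $\hat y\le y^+$ throughout, which forces $\theta\le\gamma^+$ there, or $\hat y>y^+$ throughout. In the second case $\theta_{s'}>\gamma^+_{s'}$, so $s'=T$ and $\hat y_T=G(\gamma^+_T)=y^+_T$. Both cases are contradictory.

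Thus $\theta\le\gamma^+$, and likewise $\theta\ge\gamma^-$. So $\theta$ is an equilibrium of the original game and equals $\gamma$. Hence $\gamma$ is the unique minimizer of $\hat J$, which proves (b).

### C. Linearization of $\mathcal T$

This is the classical argument for the Jacobi condition. Under the hypotheses of (c), $b$ is differentiable at $(\gamma_t,y_t)$ for almost every $t$, so the equations can be linearized by dominated convergence. Let $c_t=|y_t|+2\eta$, and let $\beta_t=\partial_yb(\gamma_t,y_t)$, which is bounded away from zero. The derivative $(p,q)=\partial_a(\theta^a,y^a)$ at $a_0$ satisfies
$$\dot p=-cp+\beta q,\qquad\dot q=-F'p+cq,\qquad p_T=1,\quad q_T=G',$$
with $F'$ and $G'$ evaluated along $\gamma$. Enclosure gives $p\ge0$. At a zero of $p$ in $(0,T)$, $q$ would be nonzero and $p$ would change sign. So $p>0$ on $(0,T]$.

Suppose $d\mathcal T(\gamma)\xi=\lambda\xi$ with $\lambda\ne0$ and $\xi\ne0$. Then $\xi_0=0$ and $\lambda(\dot\xi+c\xi)=\beta\zeta$, where $\dot\zeta=-F'\xi+c\zeta$ and $\zeta_T=G'\xi_T$. Integrating the derivative of $\zeta\bar\xi$ gives
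$$\lambda\int_0^T\frac{|\dot\xi+c\xi|^2}{\beta}\,dt=\int_0^TF'|\xi|^2\,dt+G'|\xi_T|^2.\tag{6}$$
So $\lambda$ is real, and $\xi$ can be taken real.

The ratio $R=q/p$ satisfies $\dot R=-F'+2cR-\beta R^2$. For any real $\xi\in H^1$ vanishing near zero,
$$\frac{d}{dt}(R\xi^2)=-F'\xi^2-\beta R^2\xi^2+2R\xi(\dot\xi+c\xi)\le-F'\xi^2+\frac{(\dot\xi+c\xi)^2}{\beta}.$$
Hence the right side of (6) is at most the integral on its left side. By density, this holds for all $\xi\in H^1$ with $\xi_0=0$. Thus $\lambda\le1$, which proves (c).

### D. Turning points

Equations (3) conserve the Hamiltonian
$$H(\theta,y)=\Phi(\theta)+\tfrac12(1-\theta)y_+^2+\tfrac12\theta y_-^2+\eta(1-2\theta)y.$$
Let $y^*(\theta)$ solve $b(\theta,y^*)=0$, and set $H^*(\theta)=H(\theta,y^*(\theta))$. Then $(H^*)'=g(\theta,y^*)$.

If $\gamma$ is not constant, then $g\ne0$ at every zero of $\dot\gamma$. Such a zero is isolated. It is a strict local maximum of $\gamma$ if $g>0$ and a strict local minimum if $g<0$. Two zeros in $(0,T)$ would therefore give both a local maximum and a local minimum.

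An equilibrium $\gamma^+$ as in (4), close enough to $\gamma$, then has a local maximum and a local minimum slightly higher than those of $\gamma$. Near the maximum value $H^*$ is strictly increasing, so $H$ is larger along $\gamma^+$ than along $\gamma$. Near the minimum value $H^*$ is strictly decreasing, so $H$ is smaller along $\gamma^+$. This contradiction proves (d). ∎

## IV. Fluid limits for follow the crowd

The main example of [17] has $f(i,\theta)=|1-\theta-i|$ and $\psi=0$. With $x=2\theta-1$, (3) becomes
$$\dot x=y-x|y|-2\eta x,\qquad-\dot y=x-\tfrac12y|y|-2\eta y,\qquad y_T=0.\tag{7}$$
For $\eta<1/2$, let $T_c=(\pi-\arccos2\eta)/\sqrt{1-4\eta^2}$. We use the following facts from [17, Section III-A] for $\bar\theta=1/2$; see also [4]. If $\eta\ge1/2$ or $T\le T_c$, the constant path is the only equilibrium. Otherwise, exactly one equilibrium $\theta^\uparrow$ lies above $1/2$ on $(0,T]$. Its mirror image is $\theta^\downarrow=1-\theta^\uparrow$.

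**Proposition 1.** *Consider this game with $\eta>0$.*

*(a) For $\bar\theta=1/2$ and any $T$, the FLMP trajectories are exactly the stable fixed points of $\mathcal T$.*

*(b) Suppose $\eta<1/2$ and $T>T_c$. For every $\bar\theta\ne1/2$ close enough to $1/2$, some asymptotically stable fixed point is outside the support of every fluid limit law.*

*Proof.* If the equilibrium is unique, (a) follows from Theorems 1 and 2(a). So let $\eta<1/2$ and $T>T_c$.

For the constant equilibrium, $\partial_a\theta^a_t$ is proportional to $\sin(\sqrt{1-4\eta^2}\,(t-T+T_c))$, which vanishes at $T-T_c$. By Theorem 2(c), that equilibrium is not enclosed. Next, suppose a nonconstant solution of (7) has $x_0=x_s=0$ with $s>0$. Then $x_T\ne0$ and $\dot x_T=-2\eta x_T$, so $x$ has turning points in both $(0,s)$ and $(s,T)$. By Theorem 2(d), it is not enclosed. Only $\theta^\uparrow$ and $\theta^\downarrow$ remain. One of them is enclosed by Theorem 1, and so is the other by symmetry. They are therefore the stable fixed points.

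Symmetry gives $u(i,n,t)=u(1-i,N-n,t)$, so the mirror image of a characteristic, as defined in Appendix A, is a characteristic. By Lemma 3(b), fluid limit paths from $\bar\theta\ne1/2$ never meet their mirror images, and so never reach $1/2$.

As $\bar\theta\downarrow1/2$, the equilibria from $\bar\theta$ that stay above $1/2$ can accumulate only at $\theta^\uparrow$ or the constant path. The constant path is excluded, since it would then be enclosed. Hence $X^N\to\theta^\uparrow$ if $X^N_0$ tends to $1/2$ from above slowly enough. The same argument applies to $\theta^\downarrow$, which proves (a).

For (b), let $(x,y)$ correspond to $\theta^\uparrow$, and let $(p,q)$ be its derivative with respect to $x_T$. We have $y>0$ on $[0,T)$. Theorem 2(c) gives $p>0$ on $(0,T]$, and then the equation for $q$ gives $q>0$ on $[0,T)$. From (7),
$$\frac{d}{dt}(py-qx)=-\tfrac12py^2-qxy.$$
Since $x_0=y_T=q_T=0$, integration gives $p_0y_0>0$. So $p>0$ on all of $[0,T]$.

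Nearby equilibria also have $y>0$ on $[0,T)$, so they depend smoothly on $x_T$, and they are strictly ordered. They are thus enclosed and isolated, hence asymptotically stable. Their initial values fill a neighborhood of $1/2$. Those starting below $1/2$ end above it, so they are outside the support of every fluid limit law. Symmetry covers $\bar\theta>1/2$. ∎

## References

[1] N. I. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *J. Econom. Theory*, 92, 2000.

[2] G. Barles and B. Perthame. Discontinuous solutions of deterministic optimal stopping time problems. *RAIRO Modél. Math. Anal. Numér.*, 21, 1987.

[3] E. Bayraktar and A. Cohen. Analysis of a finite state many player game using its master equation. *SIAM J. Control Optim.*, 56, 2018.

[4] E. Bayraktar and X. Zhang. On non-uniqueness in mean field games. *Proc. Amer. Math. Soc.*, 148, 2020.

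[5] P. Cardaliaguet, F. Delarue, J.-M. Lasry, and P.-L. Lions. *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton University Press, 2019.

[6] A. Cecchin, P. Dai Pra, M. Fischer, and G. Pelino. On the convergence problem in mean field games: a two state model without uniqueness. *SIAM J. Control Optim.*, 57, 2019.

[7] A. Cecchin and F. Delarue. Selection by vanishing common noise for potential finite state mean field games. *Comm. Partial Differential Equations*, 47, 2022.

[8] A. Cecchin and J. Dianetti. Convergence for linear quadratic potential mean field games. arXiv:2602.14842, 2026.

[9] A. Cecchin and G. Pelino. Convergence, fluctuations and large deviations for finite state mean field games via the master equation. *Stochastic Process. Appl.*, 129, 2019.

[10] C. M. Dafermos. Generalized characteristics and the structure of solutions of hyperbolic conservation laws. *Indiana Univ. Math. J.*, 26, 1977.

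[11] E. N. Dancer and P. Hess. Stability of fixed points for order-preserving discrete-time dynamical systems. *J. Reine Angew. Math.*, 419, 1991.

[12] S. Daudin, J. Jackson, and B. Seeger. A selection principle for submodular potential mean field games. arXiv:2612.15559, 2026.

[13] F. Delarue and R. Foguen Tchuendom. Selection of equilibria in a linear quadratic mean-field game. *Stochastic Process. Appl.*, 130, 2020.

[14] J. Dianetti, G. Ferrari, M. Fischer, and M. Nendel. Submodular mean field games: existence and approximation of solutions. *Ann. Appl. Probab.*, 31, 2021.

[15] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[16] D. A. Gomes, J. Mohr, and R. R. Souza. Continuous time finite state mean field games. *Appl. Math. Optim.*, 68, 2013.

[17] B. Hajek and M. Livesay. On non-unique solutions in mean field games. arXiv:1903.05788, 2019.

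[18] M. Huang, P. E. Caines, and R. P. Malhamé. Large-population cost-coupled LQG problems with nonuniform agents. *IEEE Trans. Automat. Control*, 52, 2007.

[19] D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. *Ann. Appl. Probab.*, 30, 2020.

[20] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.*, 2, 2007.

[21] M. Nutz, J. San Martin, and X. Tan. Convergence to the mean field game limit: a case study. *Ann. Appl. Probab.*, 30, 2020.

[22] O. A. Oleinik. Discontinuous solutions of non-linear differential equations. *Uspekhi Mat. Nauk*, 12, 1957.

## Appendix A. Proof of Theorem 1

We set notation, prove five lemmas, and then prove the theorem. Solve (1) on the longer interval $[-1,T]$. Let $\Gamma=\eta+2\sup|u|$, with the supremum taken over $N$ as well. Fix
$$0<\delta<\min\{\delta_0,\bar\theta,1-\bar\theta\},\qquad\delta_0=\frac{\eta}{\eta+\Gamma},$$
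and let $I=(\delta,1-\delta)$ and $I'=[\delta/2,1-\delta/2]$.

The drift of $X$ is bounded by $\Gamma$, and it points inward within distance $\delta_0$ of $0$ and $1$. For $x\in I'$, the slopes of $b(x,\cdot)$ lie in $[\delta/2,1]$. Let $L\ge1$ be a Lipschitz constant for $G$, and for $b$ and $g$ in each variable on $[0,1]\times[-\Gamma,\Gamma]$.

Constants $C,c$, and those implicit in $O(\cdot)$, depend only on the game and $\delta$. The notation $o(1)$ refers to $N\to\infty$. A *site* is a multiple of $1/M$.

### A. Estimates for $N+1$ players

As noted in [17], the equation for $u(1,n,t)-u(0,n,t)$ is not closed. We instead compare two players in the same population. At a site $x=k/M$, set
$$v_0(t,x)=u(0,k-1,t),\qquad v_1(t,x)=u(1,k,t),\qquad z^N=v_1-v_0,$$
with $v_0(t,0)=v_1(t,1)=0$. Write $Z_t=z^N(t,X_t)$.

**Lemma 1.** *For the chain started at any time $s$ from any site in $I$,*
$$dX=[b(X,Z)+O(\rho)]\,dt+dm,\qquad dZ=[-g(X,Z)+O(\rho)]\,dt+d\tilde m,\tag{8}$$
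*and $Z_T=G(X_T)+O(1/M)$. Here $m$ and $\tilde m$ are martingales starting at zero, $\rho\ge0$, and $\rho_t=M$ when $X_t\notin I'$. The martingale $m$ is a compensated sum of jumps $\pm1/M$ with total intensity in $[\eta M,\Gamma M]$. Moreover,*
$$E\,\tilde m_T^2\le C,\qquad E\int_s^T\rho_t^2\,dt\le\frac CM.\tag{9}$$

*Proof.* Let $d(t,x)$ be the largest of the four numbers $|v_i(t,x\pm1/M)-v_i(t,x)|$. Set $\rho_t=d(t,X_t)+1/M$ when $X_t\in I'$. For $x=k/M\in I'$,
$$\begin{aligned}\alpha(1,k,t)&=(v_1(t,x)-v_0(t,x+1/M))_+=(z^N)_++O(d),\\\alpha(0,k-1,t)&=(v_0(t,x)-v_1(t,x-1/M))_+=(z^N)_-+O(d).\end{aligned}$$
With (2), this gives the claims about $X$ and $m$.

Let $\mathcal A_t$ be the generator of $X$. For $(i,n)=(1,k)$ or $(0,k-1)$, the last two terms of (1) are $\mathcal A_tv_i$ with the jumps of one player omitted. They therefore equal $\mathcal A_tv_i+O(d)$, and
$$\begin{aligned}-(\partial_t+\mathcal A_t)v_1&=f(1,x)-\tfrac12(z^N)_+^2-\eta z^N+O(d+1/M),\\-(\partial_t+\mathcal A_t)v_0&=f(0,x)-\tfrac12(z^N)_-^2+\eta z^N+O(d+1/M).\end{aligned}$$
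Outside $I'$ the left sides are $O(M)$. Subtraction gives the equation for $Z$. Its terminal value follows from the Lipschitz continuity of $\psi$.

Because of the inward drift, $X$ can leave $I'$ only if $m$ oscillates by at least $\delta/2-1/M$. By the exponential martingale inequality, this has probability at most $Ce^{-cM}$.

The process $v_i(t,X_t)$ is bounded, and its drift is bounded while $X_t\in I'$. So its martingale part has second moment at most $C$, which bounds $\tilde m$. On $I'$ both rates in (2) are at least $\eta\delta M/2$. The predictable brackets of the two martingale parts thus sum to at least
$$\frac{\eta\delta M}2\int_s^Td(t,X_t)^2\,\mathbf 1_{\{X_t\in I'\}}\,dt.$$
Taking expectations gives (9), since the time outside $I'$ contributes at most $CM^2e^{-cM}$. ∎

Two copies of the chain can be run independently until they meet, and together afterward. This *ordered coupling* preserves their order.

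**Lemma 2.** *Let $A=6L/\delta$. For sites $x\le x'$ in $I$ and any $s$,*
$$z^N(s,x)+Ax\le z^N(s,x')+Ax'+CM^{-1/2}.\tag{10}$$
*For the ordered coupling from these sites, let $D=X'-X$ and $W=Z'-Z$. Then for $t\ge s$,*
$$E[D_t+|W_t|]\le C\,(D_s+|W_s|+M^{-1/2}).\tag{11}$$

*Proof.* Let $R=W+AD$. When $R<0$, we have $W<0$ and $0\le D\le|W|/A$. Apart from a term $O(\rho+\rho')$, the drift of $R$ is then at most
$$L(D+|W|)+A\left(LD-\tfrac\delta2|W|\right)\le\left(3L-\tfrac{A\delta}2\right)|W|=0.$$
The error term also covers the times when either chain is outside $I'$.

Since $A\ge L$, we have $R_T\ge-C/M$. On the event $\{R_t<0\}$, stop at the first later time when $R\ge0$, or at $T$ if there is none. Optional stopping and (9) give
$$E(R_t)_-\le CM^{-1/2},\qquad s\le t\le T.$$
The case $t=s$ is (10).

Let $\varphi(t)=E[|R_t|+D_t]$, which is comparable to the left side of (11). We have $\varphi(t)=E[R_t+D_t]+2E(R_t)_-$, and the drift of $R+D$ is $O(|R|+D+\rho+\rho')$. Hence
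$$\varphi(t)\le\varphi(s)+C\int_s^t\varphi(r)\,dr+CM^{-1/2}.$$
Gronwall's inequality gives (11). ∎

### B. The limit field and its characteristics

Let $P$ be a fluid limit law from $\bar\theta$. Call the chains converging to it the *given chains*. Conditioning on $X_0\in I$ does not change the limit, so assume $X_0\in I$. Pass, once and for all, to a further subsequence with two properties:

- $z^N(t,\lfloor Mx\rfloor/M)$ converges at all rational $(t,x)\in[-1,T]\times I$.
- For the given chains, the nondecreasing functions $t\mapsto E\,\tilde m_t^2$ converge pointwise to a function $V$. This is possible by Helly's theorem.

For $(t,x)\in[0,T]\times I$, let $\overline z(t,x)$ and $\underline z(t,x)$ be the largest and smallest limit points of $z^N(t_N,x_N)$ over all sequences $(t_N,x_N)\to(t,x)$. They are upper and lower semicontinuous, respectively. Let $[z]=\overline z-\underline z$. A point is *regular* if $[z]=0$ there, and the common value is then written $z$.

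A *characteristic* from $(s,x)$ is a Lipschitz path $\gamma:[s,T]\to I$ with $\gamma_s=x$ and
$$b(\gamma_t,\underline z(t,\gamma_t))\le\dot\gamma_t\le b(\gamma_t,\overline z(t,\gamma_t))\quad\text{for almost every }t.$$

**Lemma 3.**

*(a) For $x<x'$ in $I$,*
$$\overline z(t,x)+Ax\le\underline z(t,x')+Ax'.\tag{12}$$
*In particular, for each $t$, all but countably many points $(t,x)$ are regular.*

*(b) Every limit law of chains with $X_s\to x\in I$ is carried by characteristics from $(s,x)$. If two characteristics satisfy $\gamma'_s>\gamma_s$, then*
$$\gamma'_t-\gamma_t\ge e^{-(A+L)(t-s)}(\gamma'_s-\gamma_s),\qquad t\ge s.\tag{13}$$

*(c) Any characteristics $\gamma,\gamma'$ from the same point $(s,x)$ satisfy*
$$|\gamma'_t-\gamma_t|+[z](t,\gamma_t)\le C\,[z](s,x),\qquad t\ge s.\tag{14}$$

*(d) There is exactly one characteristic from a regular point $(s,x)$. All its points are regular, and it solves (3) on $[s,T]$ with $y_t=z(t,\gamma_t)$.*

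*Proof.* (a) Choose a rational $\xi\in(x,x')$ and a rational $s<t$ with $\Gamma(t-s)<\min\{\xi-x,x'-\xi\}$. Start the chain at $(s,\lfloor M\xi\rfloor/M)$, and let $\ell$ be the limit of $Z_s+AX_s$. If $t_N\to t$, then $X_{t_N}$ lies in a fixed compact subset of $(x,x')$ with probability tending to one. By Lemma 1,
$$E[Z_{t_N}+AX_{t_N}]=\ell+O(t-s)+o(1).$$
So (10) gives $\overline z(t,x)+Ax\le\ell+C(t-s)$ and $\underline z(t,x')+Ax'\ge\ell-C(t-s)$. Subtract, and let $s\uparrow t$, to get (12). Countability follows because the open intervals $(\underline z+Ax,\overline z+Ax)$ are disjoint.

(b) Limit paths stay in $I$ because of the inward drift. By Lemma 1, $X_t-X_s-\int_s^tb(X,Z)\,dr$ tends to zero uniformly, in probability. Skorokhod representation and Fatou's lemma then give the integrated form of the inequalities defining a characteristic. By (12), the derivative of $\gamma'-\gamma$ is at least $-(A+L)(\gamma'-\gamma)$ while $\gamma'>\gamma$. This gives (13).

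(c) Start ordered chains $X\le X'$ at time $s$ from sites tending to $x-\epsilon$ and $x+\epsilon$. By (b), with probability tending to one, $X_t$ lies in a fixed compact subset of $I$ strictly to the left of both $\gamma_t$ and $\gamma'_t$. Likewise $X'_t$ lies in one strictly to their right. On that event, by (12),
$$D_t\ge|\gamma'_t-\gamma_t|,\qquad W_t+AD_t\ge[z](t,\gamma_t)-o(1).$$
Take expectations and apply (11). Semicontinuity gives $\limsup_{\epsilon\to0}\limsup_N|W_s|\le[z](s,x)$, and (14) follows.

(d) Existence follows from (b). Uniqueness and regularity follow from (c). For chains with $X_s\to x$, we therefore have $(X_t,Z_t)\to(\gamma_t,y_t)$ in probability for each $t$. Taking expectations in (8) gives $y_t=G(\gamma_T)+\int_t^Tg(\gamma,y)\,dr$. The equation $\dot\gamma=b(\gamma,y)$ holds by definition. ∎

### C. Escape from shocks

When time and space are both magnified by $M$, the error in the drift of $X$ has a square integral of bounded expectation. Over a time $\tau$ it moves the chain by at most order $\sqrt\tau$. By the law of the iterated logarithm, the noise eventually moves it farther. The next lemma makes this precise.

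**Lemma 4.** *Given $\nu,\epsilon,C_0>0$, there are $\kappa_0>0$ and $\tau_0<\infty$ with the following property. Let $\bar\tau\ge2\tau_0$ and*
$$\xi_\tau=\int_0^\tau(c_\sigma+e_\sigma)\,d\sigma+\mu_\tau,\qquad0\le\tau\le\bar\tau.$$
*Suppose $E\int_0^{\bar\tau}e_\sigma^2\,d\sigma\le C_0$, and $\mu$ is a compensated sum of jumps $\pm1$ with total intensity in $[\eta,\Gamma]$. Let $\mathcal G$ be the event that $c_\tau\ge-\kappa_0$ for all $\tau$, and $c_\tau\ge\nu$ whenever $\xi_\tau>0$. Then*
$$\mathbb P(\mathcal G,\ \xi_{\bar\tau}<\nu\bar\tau/4)\le3\epsilon.$$

*Proof.* Let $Q=(C_0/\epsilon)^{1/2}$. By the Markov and Cauchy–Schwarz inequalities, except with probability $\epsilon$,
$$\Big|\int_\sigma^\tau e\,\Big|\le Q\sqrt{\tau-\sigma}\le\frac\nu4(\tau-\sigma)+\frac{Q^2}\nu\quad\text{for all }\sigma\le\tau.\tag{15}$$

For $\lambda=\min\{1,\nu/(4\Gamma)\}$, the process $\exp(-\lambda\mu_\tau-\lambda\nu\tau/4)$ is a supermartingale. Choose $r>0$ with $e^{-\lambda r}\le\epsilon$. For any stopping time $\sigma$, except with probability $\epsilon$,
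$$\mu_\tau-\mu_\sigma\ge-\frac\nu4(\tau-\sigma)-r\quad\text{for all }\tau\ge\sigma.\tag{16}$$

Let $R=r+Q^2/\nu+2$, and let $\sigma$ be the first time that $\mu_\tau\ge Q\sqrt\tau+R$. We claim that $\mathbb P(\sigma>\tau_0)\le\epsilon$ for some $\tau_0$ independent of $\mu$.

Let $\hat\mu_u$ be the value of $\mu$ when its predictable bracket reaches $u$. This happens by time $u/\eta$. The martingales $n^{-1/2}\hat\mu_{nu}$ have bracket $u$ and jumps at most $n^{-1/2}$. Any sequence of martingales with these properties converges in law to Brownian motion $B$ [15, Theorem 7.1.4]. By the law of the iterated logarithm, there is $U$ such that
$$\mathbb P\big(B_u>Q\sqrt{u/\eta}+1\text{ for some }u\le U\big)>1-\epsilon.$$
The event is open, so for all large $n$ the same bound holds for $n^{-1/2}\hat\mu_{nu}$, uniformly in $\mu$. Taking such an $n\ge R^2$ and $\tau_0=nU/\eta$ proves the claim.

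Set $\kappa_0=1/\tau_0$. Suppose $\mathcal G$, (15), and (16) hold and $\sigma\le\tau_0$. Then $\xi_\sigma\ge R-1$. From time $\sigma$ up to and including the first time $\xi$ is nonpositive,
$$\xi_\tau\ge R-1+\nu(\tau-\sigma)-\frac\nu2(\tau-\sigma)-\frac{Q^2}\nu-r=1+\frac\nu2(\tau-\sigma).$$
So $\xi$ stays positive, and $\xi_{\bar\tau}\ge\nu(\bar\tau-\tau_0)/2\ge\nu\bar\tau/4$. ∎

The next lemma says that a path followed with positive probability can have no shock of fixed size on it, or tangent to it, near time zero.

**Lemma 5.** *Let $\gamma$ be a characteristic from $(0,\bar\theta)$. Suppose $q=P(X=\gamma\text{ on }[0,t_1])>0$ for some $t_1>0$. For every $j>0$ there is $\kappa>0$ such that, for all sufficiently small $t>0$,*
$$\overline z(t,\gamma_t+\kappa t)-\underline z(t,\gamma_t-\kappa t)\le j.\tag{17}$$

*Proof.* After renaming constants, it suffices to prove for small $h$ that
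$$\overline z(2h,\gamma_{2h}+\kappa h)-\underline z(2h,\gamma_{2h}-\kappa h)\le8j.\tag{18}$$
Set $\nu=\delta j/4$ and $\epsilon=j/(10(j+\Gamma))$. By (9), the error $e$ in the drift of $X$ satisfies $ME\int e^2dt\le C_0$ for some $C_0$. Take $\kappa_0$ from Lemma 4.

The remaining parameters are chosen in order. First, $\kappa<1$ is small compared with $j$ and $\kappa_0$. Next, $h\le\min\{\kappa,t_1/2\}$ is sufficiently small. Last, $N$ is large. The constants $C_1,C_2$ below do not depend on these choices. Let $\mathcal W=\{x:|x-\bar\theta|\le(3\Gamma+4)h\}$, which is contained in $I$ for small $h$.

*Step 1: Near $\gamma$ there are sites from which $Z$ is almost constant.* Since $V$ is monotone and bounded, $V(2h)-V(h)\to0$ as $h\to0$. By (8) and Doob's inequality, for small $h$ and large $N$ the given chain satisfies
$$\mathbb P\big(\operatorname{osc}_{[h,2h]}Z>\kappa\big)<\epsilon q/2.\tag{19}$$
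Hence, with probability at least $q/2$, this oscillation is at most $\kappa$ and, for all $t\in[h,2h]$,
$$|X_t-\gamma_t|\le\kappa h,\qquad\Big|X_t-X_h-\int_h^tb(X,Z)\,dr\Big|\le\kappa h.$$

Let $\ell$ be the chord of $\gamma$ over $[h,2h]$, let $w$ be its slope, and define $z_*$ by $b(\bar\theta,z_*)=w$. On the event just described, $b(\bar\theta,Z_t)=w+O(\kappa)$ for all $t\in[h,2h]$. Therefore, on that event,
$$|Z_t-z_*|\le C_1\kappa,\qquad|\gamma_t-\ell_t|\le C_1\kappa h.$$
The second bound is deterministic, so it holds outright.

For each $t\in[h,2h]$ there is consequently a site $p_t$ with three properties:

- $|p_t-\gamma_t|\le\kappa h$.
- $|z^N(t,p_t)-z_*|\le C_1\kappa$.
- With probability at least $1-\epsilon$, the chain from $(t,p_t)$ has $Z\ge z_*-(C_1+1)\kappa$ on $[t,2h]$.

Indeed, $X_t$ has the first two properties with probability at least $q/2$. If every such site failed the third, the Markov property would contradict (19).

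*Step 2: If (18) fails, then $z^N$ is large just above $\gamma$.* After exchanging the states if necessary, we can suppose $\overline z(2h,\gamma_{2h}+\kappa h)>z_*+4j$.

For $t\in[h,2h]$, take a regular point $(t,x)$ with $2\kappa h<x-\gamma_t<3\kappa h$. By (13), its characteristic is above $\gamma_{2h}+\kappa h$ at time $2h$. By (12) and Lemma 3(d), $z(t,x)\ge z_*+4j-O(h)$. By (12) again, the same bound holds for $\underline z(t,\cdot)$ at all points of $\mathcal W$ to the right of $x$. Compactness then gives, for large $N$,
$$z^N(t,x)\ge z_*+3j\quad\text{for }t\in[h,2h]\text{ and sites }x\in\mathcal W\text{ with }x\ge\gamma_t+3\kappa h.\tag{20}$$

*Step 3: Touch a level set of $z^N$ with a line.* Let $S$ be the compact set of pairs $(t,x)$ such that $t\in[h,2h]$, $x$ is a site in $\mathcal W$, and $z^N(t,x)\le z_*+j$. It contains every $(t,p_t)$. Let $C_2=2(C_1+4)$, and let $(s,x_*)$ maximize
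$$x-\ell_t-C_2\kappa(t-h)$$
over $S$. Then $x_*\ge p_s$, and (20) gives $x_*<\gamma_s+3\kappa h$. Comparing with $(h,p_h)$ gives
$$-\kappa h\le(C_1+3)\kappa h-C_2\kappa(s-h),$$
so $s\le3h/2$. Define $\ell^*_t=x_*+(w+C_2\kappa)(t-s)$. By maximality,
$$z^N(t,x)>z_*+j\quad\text{for }t\in[s,2h]\text{ and sites }x\in\mathcal W\text{ with }x>\ell^*_t.\tag{21}$$

*Step 4: The chain from the touching point escapes.* Now let $X$ be the chain from $(s,x_*)$, coupled above the chain from $(s,p_s)$. Except with probability $\epsilon+o(1)$, both stay in $\mathcal W$ until time $2h$, and the lower chain has $Z\ge z_*-(C_1+1)\kappa$ throughout. On this event, (10) and $h\le\kappa$ give $Z\ge z_*-O(\kappa)$ for the upper chain too.

Set
$$\tau=M(t-s),\qquad\xi_\tau=M(X_t-\ell^*_t),\qquad\bar\tau=M(2h-s)\ge Mh/2.$$
By Lemma 1, $\xi$ has the form required in Lemma 4, with
$$c=b(X,Z)-w-C_2\kappa.$$
On the event above, $c=b(\bar\theta,Z)-b(\bar\theta,z_*)+O(\kappa)$. So $c\ge-O(\kappa)\ge-\kappa_0$ throughout. When $\xi>0$, (21) gives $c\ge\delta j/2-O(\kappa)\ge\nu$.

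Lemma 4 now shows that, with probability at least $1-5\epsilon$, $X_{2h}\in\mathcal W$ and
$$X_{2h}\ge\ell^*_{2h}+\frac{\nu h}8\ge\gamma_{2h}-(C_1+1)\kappa h+\frac{\nu h}8\ge\gamma_{2h}+3\kappa h.$$
On that event $Z_{2h}\ge z_*+3j$ by (20), while $Z_s\le z_*+j$. Since $|Z|\le\Gamma$,
$$E[Z_{2h}-Z_s]\ge2j(1-5\epsilon)-10\Gamma\epsilon=j.$$
But (8) and (9) give $E[Z_{2h}-Z_s]=O(h)+o(1)$. This is a contradiction for small $h$, so (18) holds. ∎

### D. Completion of the proof

*Proof of Theorem 1.* By Lemma 3(b), $P$ is carried by characteristics. Fix $t_1>0$, and suppose $P(X_{t_1}=x)>0$. By (13), all characteristics from $(0,\bar\theta)$ through $(t_1,x)$ agree on $[0,t_1]$. So Lemma 5 applies to one of them, say $\gamma$. By (17) and (12), $[z](t,\gamma_t)\to0$ as $t\downarrow0$. By (14), $(t_1,x)$ is regular.

Only countably many points at time $t_1$ are not regular, and none of them is an atom of $X_{t_1}$. Thus, $P$-almost surely, $(t,X_t)$ is regular for every rational $t>0$. By Lemma 3(d), $X$ then solves (3) on $(0,T]$ with $y_t=z(t,X_t)$, and by continuity it does so on $[0,T]$.

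Let $\mathcal S$ be the set of terminal values of these paths. By (13), the equilibria $\theta^a$ with $a\in\mathcal S$ are ordered by $a$. Hence $\theta^a$ is enclosed whenever $a\in\mathcal S$ is a limit point of $\mathcal S$ from both sides. The other points of $\mathcal S$ form a countable set. It remains only to treat a path $\gamma=\theta^{a_0}$ with $P(X=\gamma)>0$.

Suppose such a path satisfies (5). By continuous dependence in (3), there is $j>0$ with the following property. Any solution on an interval $[t,T]$ with $|\theta_t-\gamma_t|+|y_t-y^{a_0}_t|\le2j$ has terminal value within $r$ of $a_0$. Take $\kappa$ from Lemma 5.

For small $t$, choose a regular point $(t,x_t)$ with
$$\kappa t/2<x_t-\gamma_t<\kappa t.$$
By (12) and (17), $|z(t,x_t)-z(t,\gamma_t)|\le j+2A\kappa t$. By Lemma 3, the characteristic from $(t,x_t)$ therefore agrees with $\theta^{a(t)}$ for some $a(t)\in(a_0,a_0+r]$, and lies strictly above $\gamma$ on $[t,T]$.

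Any limit point $a$ of $a(t)$ as $t\downarrow0$ has $\theta^a\ge\gamma$ on $[0,T]$. By (5), this forces $a(t)\to a_0$. Also by (5), $\theta^{a(t)}$ must meet $\gamma$ at some time in $[0,t]$. The velocities of the two equilibria differ by at most $C|a(t)-a_0|$, so
$$\kappa t/2<x_t-\gamma_t\le Ct\,|a(t)-a_0|.$$
This is impossible for small $t$. Hence $\gamma$ is enclosed. ∎

## Appendix B. An unstable fluid limit with three states

For contrast, give each player three states. A player jumps from $i$ to $j\ne i$ at rate $\alpha_{ij}+\eta$, pays $\sum_j\alpha_{ij}^2/2$ per unit time, and has a terminal cost $\psi(i,\theta)$. Here $\theta$ is the distribution of the other players. The Markov perfect equilibrium and $\mathcal T$ are defined as before.

**Proposition 2.** *For every $\eta>0$ and $T>0$, there is a smooth $\psi$ with the following properties. Whenever the initial distribution tends to the uniform one, the population converges in probability to the constant uniform trajectory. The derivative of $\mathcal T$ at that trajectory has the eigenvalues $(3\pm\mathrm i\sqrt3)/2$.*

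This FLMP trajectory is thus linearly unstable for $(1-\omega)\mathrm{Id}+\omega\mathcal T$, for every $\omega\in(0,1]$. The example uses a rotating cost. It does not settle whether limits are stable in potential or follow the crowd type games with more states.

*Proof.* Identify the plane of zero-sum vectors in $\mathbb R^3$ isometrically with $\mathbb C$. Let $x=\theta-(\frac13,\frac13,\frac13)$, and let $-y$ be the projection of the cost-to-go vector onto the plane. For a map $G$ of the plane, take $\psi(i,\theta)=-G_i(x)$. The controls are $\alpha_{ij}=(y_j-y_i)_+$, and the MFG equations are
$$\dot x=y-3\eta x+Q_1(x,y),\qquad-\dot y=-3\eta y+Q_2(y),\qquad y_T=G(x_T).\tag{22}$$
The functions $Q_1,Q_2$ are locally Lipschitz, positively homogeneous of degree two, and zero when $y=0$.

Let $r_t=\int_t^Te^{-6\eta(T-s)}ds$. Choose a smooth $\phi:[0,\infty)\to[0,2\pi/3]$ that equals $2\pi/3$ near zero, vanishes on $[1,\infty)$, and satisfies $|s\phi'(s)|\le1/4$. For small $\epsilon>0$, set
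$$G(a)=\big(1-e^{\mathrm i\phi(|a|/\epsilon)}\big)\,a/r_0.$$

Without $Q_1$ and $Q_2$, the solution with $x_T=a$ satisfies
$$e^{-3\eta(T-t)}x_t=a-r_tG(a)=\big(1-\sigma+\sigma e^{\mathrm i\phi(|a|/\epsilon)}\big)\,a,\qquad\sigma=r_t/r_0\in[0,1].$$
The factor multiplying $a$ has modulus at least $1/2$. Its variation contributes at most $1/4$ to the norm of the derivative. The map on the right is also the identity for $|a|\ge\epsilon$, so it is a diffeomorphism with a 4-Lipschitz inverse.

Now restore $Q_1$ and $Q_2$. Nothing changes for $|a|\ge\epsilon$, because then $y=0$. For $|a|\le\epsilon$ the solutions have size $O(\epsilon)$, so $a\mapsto x_t$ changes by a map with Lipschitz constant $O(\epsilon)$. For small $\epsilon$ it remains a bi-Lipschitz bijection, uniformly in $t$. Thus a solution of (22) passes through every $(t,x)$, and $y_t=U(t,x_t)$, where $U$ is uniformly Lipschitz in $x$ and $U(t,0)=0$.

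Convergence follows by comparison with $U$, as in [3], [5], [9]. Let $X_t$ be the centered population distribution. For occupation numbers $k$, let $v_i=u(i,k-e_i,t)$, and let $-Z_t$ be the projection of $(v_i)$ evaluated along the chain. The proof of Lemma 1 applies, because the three facts it uses still hold:

- The generator in the equation for $v_i$ omits only one player.
- Each control differs from $(v_i-v_j)_+$ by $O(d)$.
- Except with exponentially small probability, every state keeps a fixed positive fraction of the players.

So $(X,Z)$ satisfies (22) up to errors tending to zero in $L^1$, and a martingale in the equation for $Z$.

Let $\Delta_t=Z_t-U(t,X_t)$, and let $(x,y)$ be the solution of (22) with $x_t=X_t$. Since $|Z_s-y_s|\le|\Delta_s|+C|X_s-x_s|$, the forward equation gives
$$E\sup_{s\ge t}|X_s-x_s|\le C\int_t^TE|\Delta_s|\,ds+o(1).\tag{23}$$
Conditioning the backward equation on the past at time $t$ bounds $E|\Delta_t|$ by an expression of the same form. By Gronwall's inequality, $\sup_tE|\Delta_t|\to0$. Then (23) with $t=0$ shows that $X\to0$ uniformly, in probability.

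Finally, $Q_1$ and $Q_2$ have zero derivative at the origin. So $d\mathcal T(0)\xi$ depends only on $\xi_T$, and its terminal value is $r_0DG(0)\xi_T=(1-e^{2\pi\mathrm i/3})\xi_T$. As a real linear map of the plane, this multiplication has the eigenvalues $(3\pm\mathrm i\sqrt3)/2$, and hence so does $d\mathcal T(0)$. ∎
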